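# How Many Centers Can Quantized Training Learn? A Sharp Threshold at $d^{2/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

QuPeD and related methods learn the $m$ quantization centers of a model with $d$ weights by local updates, and their theory guarantees a stationary point. We ask how good a stationary set of centers is. We answer this for the absolute and the squared error, when the weights are drawn independently from a smooth positive density on an interval. All stationary codebooks are asymptotically optimal if and only if $m=o(d^{2/5})$. The worst one is as poor as an optimal codebook with order $\min(m,d^{2/5})$ centers, so stationarity certifies at most $\frac25\log_2d+O(1)$ bits. Above the threshold the centers freeze: from every initialization, Lloyd's algorithm and its damped and proximal versions leave the distribution of the centers asymptotically unchanged for all time. The cause is sampling noise in the weights. It acts even when each cell holds polynomially many weights and the population problem has a unique stationary point.

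## 1 Introduction

Quantized training replaces each of the $d$ weights of a model by one of $m$ values, called centers. In QuPeD [1], every client learns its own centers. For a loss $f$, the underlying objective is

$$F_\lambda(\mathbf z,\mathbf c)=f(\mathbf z)+f(Q_{\mathbf c}(\mathbf z))+\lambda R(\mathbf z,\mathbf c),\qquad R(\mathbf z,\mathbf c)=\tfrac12\|\mathbf z-Q_{\mathbf c}(\mathbf z)\|_1,\tag{1}$$

where $Q_{\mathbf c}$ rounds to the nearest center. Ozkara et al. prove convergence to stationarity for a smoothed version of (1), and remark that the rate improves as $m$ grows [1, Remark 3]. They leave open what a stationary set of centers is worth. Since their clients choose $d$ and $m$ separately, it is natural to ask how many centers a model of a given size can put to use.

**Contributions.** We study the center problem contained in (1), for random weights.

- We prove that every stationary codebook is asymptotically optimal when $m=o(d^{2/5})$, and that this fails for every faster growth of $m$. There is no logarithmic gap.
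- We find the order of the worst excess distortion on both sides of the threshold. With $\alpha=m/d^{2/5}$ and the $p$-th power error, $p\in\{1,2\}$, the relative excess is $\Theta(\min\{\alpha^{10/3},\alpha^p\})$, up to an additive $o(1)$.
- For $d^{2/5}\ll m\le d^{1-\epsilon}$, we prove that local updates cannot change the distribution of the centers, whatever the initialization.

**Related work.**

*Learned centers:* ProxQuant [3] uses a penalty such as $R$ with fixed centers. Han et al. [2] fit centers by one-dimensional $k$-means and observe that the initialization matters. For fixed weights, dynamic programming finds the global optimum [9]. Our results concern the local updates that are used inside training.

*Scalar quantization:* The fixed-point conditions go back to Lloyd [4], and the optimal spacing for large $m$ is classical [5]. For a log-concave density, the population problem has a unique locally optimal quantizer [6]. The closest earlier result is due to Wong [7]. He showed that locally optimal sample $k$-means clusters have the optimal lengths when their number grows slowly enough. Estimates for individual cells give this for $m=o((d/\log d)^{1/3})$, as we recall in Section 5.3. We know of no earlier result beyond that range, and of no converse. Lederman et al. [8] show that Lloyd's algorithm can stall at its initialization in high dimension. Their mechanism is different from the one here, where the data are scalar.

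*Pinning:* We view the centers as an elastic chain in a random medium. The heuristic behind our block length comes from the theory of collective pinning [10, 11]; see [12] for a recent treatment with smooth Gaussian disorder. We also borrow the no-passing principle [13] and the method of proving pinning by constructing a barrier [14]. Our random forces have jumps and are shared between neighboring centers, so we prove the estimates directly.

**Paper organization:** Section 2 sets up the problem. Sections 3 and 4 state the positive and negative results, and Sections 5 and 6 prove them. The appendices contain the deferred proofs.

## 2 Problem Formulation

Let $x_1,\dots,x_d\in[0,1]$ be the weights and fix $p\in\{1,2\}$. A *codebook* is a vector $\mathbf c$ with $0<c_1<\dots<c_m<1$. Its distortion is

$$D(\mathbf c)=\frac1d\sum_{i=1}^d\min_j|x_i-c_j|^p,\qquad D^*=\inf_{\mathbf c}D(\mathbf c).\tag{2}$$

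### 2.1 The Center Objective in QuPeD

For $p=1$ we have $R(\mathbf x,\mathbf c)=\frac d2D(\mathbf c)$. This is the function on which QuPeD takes its proximal step for the centers.

The case $p=2$ arises from the whole objective (1) with $f(\mathbf z)=\frac12\|\mathbf z-\mathbf x\|^2$, when the weights are re-optimized exactly. Indeed, $\min_{\mathbf z}F_\lambda(\mathbf z,\mathbf c)$ equals $\frac d2D(\mathbf c)$ for $\lambda=0$, and $dD(\mathbf c)$ for $\lambda\ge2$. For the latter, note that $\frac12(z-x)^2+|z-q|\ge\frac12(q-x)^2$ whenever $|q-x|\le1$, with equality at $z=q$. We use the hard quantizer, as does the implementation in [1, Appendix D.1].

### 2.2 Stationary Codebooks and Local Updates

A codebook is *stationary* if the weights can be assigned to nearest centers so that each center minimizes the cost of the weights assigned to it. Ties may be split fractionally. Local minima of $D$ and fixed points of Lloyd's algorithm are stationary.

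A *local update* assigns each weight to its nearest center, with ties going left. It then moves each center to any point between its current position and a minimizer of the cost of its weights. A center with no weights stays in place. Examples are Lloyd's step, a proximal step with fixed assignments, and any gradient step that does not overshoot. The linearized proximal step on $R$ in [1] is a gradient step, so it is covered when it does not overshoot.

## 3 Guarantees for Stationary Codebooks

**Assumptions.**

**A.1** The weights are i.i.d. with a density $\mu$ that is $C^2$ and strictly positive on $[0,1]$.

**A.2** As $d\to\infty$, we have $m\to\infty$ and $m\le d^{1-\epsilon}$ for a fixed $\epsilon\in(0,\frac12)$.

**Notes on Assumptions.** A.1 covers uniform and truncated Gaussian weights, and does not require log-concavity. Under A.2 an average cell holds at least $d^\epsilon$ weights. Constants $C$ depend only on $\mu$ and $p$ and may change from line to line. All $o(1)$ terms are uniform over codebooks.

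Extend $\mu$ to a positive $C^2$ function on $\mathbb R$ that is constant near $\pm\infty$. Put $c_0=-c_1$ and $c_{m+1}=2-c_m$. We measure the *gaps* of a codebook in the coordinate in which optimal centers are evenly spaced:

$$G(x)=\int_0^x\mu^{1/(p+1)},\qquad \Gamma=G(1),\qquad \ell_j=G(c_{j+1})-G(c_j),\quad 0\le j\le m.\tag{3}$$

Write $\ell_{\max}=\max_j\ell_j$, and set

$$\alpha=m/d^{2/5},\qquad \Psi(\alpha)=\min\{\alpha^{10/3},\alpha^p\}.\tag{4}$$

**Theorem 1.** *Under A.1–A.2 there is a constant $\alpha_0>0$ such that, with probability $1-o(1)$, every stationary codebook satisfies the following.*

*(a) $\ell_{\max}\le C/\min(m,d^{2/5})$.*

*(b) If $\alpha\le\alpha_0$, then $\ell_j=\frac\Gamma m\big(1+O(\alpha^{5/3}+m^{-1}+d^{-1/25})\big)$ for all $j$.*

*(c) $D(\mathbf c)/D^*\le1+C\,\Psi(\alpha)+o(1)$.*

**Remark 1 (The exponent, heuristically).** With $k=d/m$ weights per cell, noise changes the gap by a relative amount $k^{-1/2}$ at each cell. Over $L$ cells, the chain of centers bends by $L^{3/2}k^{-1/2}$ cell widths. After $L=k^{1/3}$ cells it can therefore reach positions with different noise. Choosing favorable noise changes the gap by $\sqrt{L/k}$ every $L$ cells, or $k^{-2/3}$ per cell. The total is $mk^{-2/3}=\alpha^{5/3}$.

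## 4 Pinned Codebooks

**Theorem 2.** *Under A.1–A.2, the following hold with probability $1-o(1)$.*

*(a) $D$ has a local minimum $\mathbf c$, with no empty cell, such that*

$$D(\mathbf c)/D^*\ge1+C^{-1}\Psi(\alpha)-o(1).$$

*(b) If $\alpha\to\infty$, then every initial codebook $\mathbf c^0$ and every sequence of local updates $\mathbf c^1,\mathbf c^2,\dots$ satisfy*

$$\sup_t\frac1m\sum_{j=1}^m|c_j^t-c_j^0|=o(1).$$

Since $D^*\asymp m^{-p}$ by Lemma 2 below, the two theorems give the following.

**Corollary 1.** *Let $D^{\rm worst}$ be the supremum of $D$ over stationary codebooks, or over local minima with no empty cell. Under A.1–A.2, $D^{\rm worst}/D^*\to1$ in probability if and only if $m=o(d^{2/5})$. Moreover, $D^{\rm worst}\asymp\min(m,d^{2/5})^{-p}$ with probability $1-o(1)$.*

**Remark 2 (Model size and precision).** Suppose that a client fits a $b$-bit codebook to $d$ weights. Stationarity guarantees the distortion of an optimal codebook with $\min(b,\frac25\log_2d)\pm O(1)$ bits, and no better. If codebooks are fitted per layer or per channel, $d$ is the size of that group.

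**Remark 3 (Initialization).** Take $p=1$ and $\alpha\to\infty$, and start the centers at the quantiles of the weights. By Theorem 2(b), an interval $J$ always holds $m\int_J\mu+o(m)$ centers. Summing over short intervals shows that the distortion stays above $(1-o(1))/(4m)$, which is the distortion of a uniform grid. The optimum is smaller by the factor $(\int\sqrt\mu)^2$. Below the threshold, every stationary codebook attains this optimum.

**Remark 4 (Scope).** The results are asymptotic, and we do not compute the constants. They do not cover unbounded or dependent weights, or the joint dynamics of (1) for a general loss.

## 5 Proof of Theorem 1

We first relate consecutive gaps to the noise in one cell. We then bound the noise uniformly over a block of cells, and finally sum over blocks.

### 5.1 Balance of a Single Cell

Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $d\,\mu(x)\,\mathrm dx$, and let $\Xi$ be $\Pi$ minus its intensity. Take the weights to be the points of $\Pi$ in $[0,1]$. With probability at least $d^{-1/2}/C$ there are exactly $d$ of them, and they are then i.i.d. All exceptional events below have probability $O(d^{-9})$, so they remain negligible after this conditioning.

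Bernstein's inequality states that, for $|f|\le1$ and $v=d\int f^2\mu$,

$$\mathbb P\Big(\Big|\int f\,\mathrm d\Xi\Big|>\sqrt{2vy}+y\Big)\le2e^{-y}.$$

A union bound over a grid of mesh $1/d$ gives probability at least $1-d^{-10}$ to the event

$$\mathcal E:\qquad|\Xi(I)|\le C\big(\sqrt{d|I|\log d}+\log d\big)\quad\text{for all intervals }I\subset[-1,3].\tag{5}$$

A *string* is a finite increasing sequence $c_0<\dots<c_{n+1}$. Its gaps are defined by (3). Put $h_j=(c_{j+1}-c_j)/2\asymp\ell_j$ and $b_j=c_j+h_j$. Its *cells* are $I_j=(b_{j-1},b_j]$ for $1\le j\le n$. Let $g(t)=\operatorname{sign}t$ if $p=1$, and $g(t)=t$ if $p=2$. The *force* and the *noise* of a cell are

$$\Phi_j=\int_{I_j}g(x-c_j)\,\mathrm d\Pi,\qquad \nu_j=\int_{I_j}g(x-c_j)\,\mathrm d\Xi.$$

Call a cell *balanced* if $|\Phi_j|\le3\max(h_{j-1},h_j)^{p-1}$. All cells of a stationary codebook are balanced, because at most three weights lie at a cell's center and endpoints.

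**Lemma 1.** *Let $I_j\subset[-1,3]$, $H=\max(\ell_{j-1},\ell_j)$ and $\omega=p2^p\mu^{-1/(p+1)}$. Then*

$$\ell_j^p-\ell_{j-1}^p=\omega(c_j)\,\frac{\Phi_j-\nu_j}{d}+O(H^{p+2}).\tag{6}$$

*On $\mathcal E$, if $dH\ge\log^2d$, then every interval $I\subset I_j$ satisfies*

$$\Big|\int_Ig(x-c_j)\,\mathrm d\Xi\Big|\le CH^{p-1}\sqrt{dH\log d}.\tag{7}$$

*If the cell is also balanced, then $\ell_j\asymp\ell_{j-1}$ and*

$$|\ell_j-\ell_{j-1}|\le CH\Big(H^2+\sqrt{\log d/(dH)}\Big).\tag{8}$$

Define $\widetilde D(\mathbf c)=\int_0^\Gamma\min_j|t-G(c_j)|^p\,\mathrm dt$. By convexity, an interval of length $a$ that contains $n$ of the points $G(c_j)$ contributes to $\widetilde D$ at least

$$\frac{a^{p+1}}{2^p(p+1)(n+1)^p}.\tag{9}$$

**Lemma 2.** *On $\mathcal E$, every codebook satisfies $D=(1+o(1)+O(\ell_{\max}))\widetilde D$. Also,*

$$D^*=(1+o(1))\frac{\Gamma^{p+1}}{2^p(p+1)m^p}.$$

Both lemmas are proved in Appendix A.

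### 5.2 Bound on a Block

Fix $H\in[d^{-2/5},d^{-3/10}]$ and put $k=dH$ and $L=k^{1/3}$. Then $L\ge d^{1/5}$ and $LH\le d^{-1/15}$. Partition the line into *blocks* of length $LH$.

For a block $B$, an integer $r$ and $A\ge1$, let $\mathcal C(B,r,A)$ be the class of strings with the following properties:

- All cells lie in $B$, and all gaps lie in $[H/2,4H]$.
- The boundary $b_0$ is within one maximal cell length of the left end of $B$, and $\lfloor L\ell_0/H\rfloor=r$.
- For all $i,j$,

$$|\ell_j-\ell_i|\le A\,\frac HL\Big(\frac{|j-i|}L\Big)^{1/4}.\tag{10}$$

Such a string has at most $CL$ cells.

**Lemma 3.** *For each $\theta>0$ there are $A_0,a>0$ such that the following holds for large $d$ and $A_0\le A\le L$. There is an event $\mathcal G(B,r,A)$, determined by the points in $B$ and of probability at least $1-e^{-aA^2}$, on which every string in $\mathcal C(B,r,2A)$ satisfies*

$$\Big|\sum_{i<l\le j}\nu_l\Big|\le\theta A\,H^{p-1}L^2\Big(\frac{j-i}L\Big)^{1/4}\qquad\text{for all }i<j.\tag{11}$$

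The proof is in Appendix B. The lemma yields the following self-improvement.

**Claim 1.** *Fix $\theta$ small enough and then $A_0$ large enough. On $\mathcal E\cap\mathcal G(B,r,A)$, a string with balanced cells that has the first two properties above also satisfies (10).*

*Proof.* Induct on the number $n$ of cells. By (8), $|\ell_n-\ell_{n-1}|\le HL^{-5/4}$ for large $d$. Together with the induction hypothesis, this places the string in $\mathcal C(B,r,2A)$, so (11) holds.

Sum (6) over $i<l\le j$. Since $\omega$ has bounded variation, summation by parts lets us apply (11) despite the factors $\omega(c_l)$. The forces and Taylor errors contribute at most $CH^p(k^{-1}+H^2)\le CH^p/L^2$ per cell. Using $H^{p-1}L^2/d=H^p/L$ and $j-i\le CL$, we get

$$|\ell_j-\ell_i|\le C(\theta A+1)\frac HL\Big(\frac{j-i}L\Big)^{1/4}.$$

Our choice of constants makes $C(\theta A+1)\le A$. ∎

### 5.3 Summing over Blocks

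**Proposition 1.** *There is $C_1\ge1$ such that, with probability $1-O(d^{-9})$, every stationary codebook has the following property. Suppose that $H$ is a power of $2$, that some gap lies in $[H,2H)$, and that*

$$\rho(H):=C_1\big(H+d^{-2/3}H^{-5/3}+d^{-1/25}\big)\le\tfrac14.$$

*Then any two gaps differ by at most $\rho(H)H$.*

*Proof.* Work on $\mathcal E$. The hypothesis forces $H\ge d^{-2/5}$. Take the maximal run of consecutive gaps in $[H/2,4H]$ that contains the given gap. It suffices to bound the oscillation over this run by $\frac12\rho(H)H$. Indeed, by Lemma 1 a gap adjacent to the run would then also lie in $[H/2,4H]$, so the run contains all gaps.

*Case $H\ge d^{-3/10}$.* The run has at most $C/H$ gaps. Summing (8) bounds the oscillation by

$$CH\Big(H+\sqrt{\log d/(dH^3)}\Big)\le CH(H+d^{-1/25}).$$

This is the cell-by-cell argument. It is useful only when $H^{-1}\ll(d/\log d)^{1/3}$.

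*Case $H<d^{-3/10}$.* Let $B_1,\dots,B_S$ be the blocks that meet $[0,1]$, so that $S\asymp1/(LH)\ge d^{1/15}$. For $0\le r\le4L$, let $Z_{s,r}$ be the least integer $A\in[A_0,L]$ for which $\mathcal G(B_s,r,A)$ holds. If there is none, put $Z_{s,r}=\lfloor L\rfloor+1$. This does not happen for any $(s,r)$, except with probability $CSLe^{-aL^2/2}$. The variables $Z_{s,r}$ have uniformly sub-Gaussian tails, and those from different blocks are independent.

Let $B_{s_0},\dots,B_{s_1}$ be the blocks covered by the cells of the run. Let $r_s$ be the index $r$ of the string formed by the cells inside $B_s$. By Claim 1, the gaps oscillate by at most $CZ_{s,r_s}H/L$ in that block. Applying (8) to the cell that straddles two blocks gives

$$|r_{s+1}-r_s|\le C_2Z_{s,r_s}.$$

Call any index sequence with this property *admissible*. Sum over $r_{s_1},r_{s_1-1},\dots$ in turn and use independence:

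$$\mathbb E\sum_{(r_s)\text{ admissible}}\exp\Big(\sum_sZ_{s,r_s}\Big)\le CL\,C_3^S,\qquad C_3=\sup_{s,r}\mathbb E\big[(2C_2Z_{s,r}+1)e^{Z_{s,r}}\big]\le C.$$

By Markov's inequality, $\sum_sZ_{s,r_s}\le CS$ for all $s_0,s_1$ and all admissible sequences, except with probability $CLS^2e^{-S}$. The covered blocks therefore contribute at most

$$CSH/L\le CH\,d^{-2/3}H^{-5/3}$$

to the oscillation. At most $CL$ cells remain at the two ends of the run. By (8), they contribute at most $CH\sqrt{\log d/L}\le CHd^{-1/25}$. A union bound over the $O(\log d)$ values of $H$ finishes the proof. ∎

### 5.4 Overall Bound

Choose constants $K_0,H_0$, with $H_0$ a power of $2$, such that $\rho(H)\le\frac14$ for $K_0d^{-2/5}\le H\le H_0$.

Since $m\to\infty$, some gap is below $H_0$. If another were at least $2H_0$, Lemma 1 would give a gap in $[H_0/C,H_0)$. Proposition 1 would then bound all gaps by $\frac54H_0$, a contradiction. Thus $\ell_{\max}<2H_0$.

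Consequently, either $\ell_{\max}<2K_0d^{-2/5}$, or Proposition 1 applies to the largest gap. In the second case all gaps are comparable. Since $\sum_{j=1}^{m-1}\ell_j\le\Gamma\le\sum_{j=0}^m\ell_j$, they are of order $1/m$. This proves (a).

We always have $\ell_{\max}\ge\Gamma/(m+1)$. So the second case holds when $\alpha\le\alpha_0$, and Proposition 1 gives (b).

For (c) with $\alpha\le\alpha_0$, write $\ell_j=\frac\Gamma m(1+\zeta_j)$. Then $\sum_j\zeta_j=O(1)$, and

$$\widetilde D=\frac1{2^p(p+1)}\sum_j\ell_j^{p+1}+O(m^{-p-1}).$$

A Taylor expansion and Lemma 2 give $D/D^*\le1+C\max_j\zeta_j^2+o(1)$, and (b) applies. For $\alpha>\alpha_0$, use $D\le C\ell_{\max}^p$ and (a). ∎

## 6 Proof of Theorem 2

We construct strings in which every center is pushed to the right. Local updates cannot cross such a string. The main step shows that its gaps can be made to shrink at the rate predicted in Remark 1.

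### 6.1 Barriers

A *barrier* is a string with centers $u_1<\dots<u_M$, boundaries $b_0=0$ and $b_M\le1$, and $\Phi_j>0$ for $1\le j\le M$. Let $N(x)=\#\{1\le j\le M:u_j\le x\}$.

**Lemma 4.** *Let $0\le n_0<m$ and $m-n_0\le M$. Local updates preserve the condition that $c_{n_0+j}\ge u_j$ for all $1\le j\le m-n_0$. If $m\le M$, then almost surely $D$ has a local minimum with no empty cell and with $c_j\ge u_j$ for all $j$.*

*Proof.* Both endpoints of the cell of $c_{n_0+j}$ are at least those of the cell of $u_j$. Suppose that the former cell is nonempty. Then $\sum g(x_i-u_j)>0$ over its weights: either all terms are positive, or the sum arises from $\Phi_j$ by deleting nonpositive terms and adding positive ones. Every minimizer of the cell's cost is therefore at least $u_j$. This proves the first statement.

For the second, run Lloyd's algorithm from $(u_1,\dots,u_m)$, using the mean or the lower median. The initial cells are nonempty, and no center moves left in the first step. Suppose that the cells are nonempty and no center moves left in some step. The largest weight of each old cell is at least its new center, so it stays in that cell. Each cell can only lose its smallest weights and gain larger ones. Thus no center moves left in the next step either.

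There are finitely many partitions, so the iteration reaches a fixed point. A weight on one of its cell boundaries would impose one of finitely many nontrivial linear relations on $\mathbf x$, which has probability zero. The assignments are thus locally constant, and the fixed point is a local minimum. ∎

### 6.2 Sufficient Decrease of the Gap

We reveal $\Pi$ from left to right, so that position plays the role of time.

**Lemma 5.** *There are constants $\theta_0,a_0>0$ with the following property. Let $c_0<c_1$ be given, with $b_0\in[0,1]$ and $H=\ell_0\in[d^{-1+\epsilon/2},2d^{-3/10}]$. Put $L=(dH)^{1/3}$. One can extend the string by cells of positive force up to a stopping time $b'$, and define a variable $\xi$ from the points in $(b_0,b']$, such that:*

*(i) $\mathbb Ee^{\theta\xi}\le1$ for $0\le\theta\le\theta_0$.*

*(ii) On $\mathcal E$, we have $b'-b_0\asymp LH$, all new gaps equal $(1+o(1))H$, and the last gap $\ell'$ satisfies*

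$$\log(\ell'/H)\le(\xi-a_0)/L.$$

*Proof.* **Two strings.** Given $b_{j-1}$ and $c_j$, the *greedy rule* takes $b_j$ to be the first point $z>c_j$ at which $\int_{(b_{j-1},z]}g(x-c_j)\,\mathrm d\Pi>0$. It then sets $c_{j+1}=2b_j-c_j$. The resulting cell is balanced and has positive force. Moving $b_j$ further right keeps the force positive.

String I is greedy throughout. In string II, move the first boundary $b_1$ to the right until $\ell_1^p$ has increased by $KH^p/L$, and continue greedily. The constant $K$ is fixed below.

On $\mathcal E$, (7) shows that a greedy cell has $h_j\le Ch_{j-1}$. By (8), each greedy step changes the gap by a relative amount $o(1/L)$. Hence the first $2L$ gaps of both strings are $(1+o(1))H$.

**Two martingales.** For either string, put

$$\psi(x)=\omega(c_j)\,g(x-c_j)\,\mathbf 1\{|x-c_j|\le C_4H\}\qquad(x\in I_j),$$

with $C_4$ so large that the truncation is inactive for these cells on $\mathcal E$. The cell containing $x$, and its center, are determined by the points strictly left of $x$. So $\psi$ is predictable. Define $\chi(s)$ by $G(\chi(s))=G(b_0)+sLH$, and let

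$$W(s)=-\frac L{dH^p}\int_{(b_0,\chi(s)]}\psi\,\mathrm d\Xi,\qquad0\le s\le1.$$

This is a martingale with jumps at most $C/L^2$. Its predictable quadratic variation grows at rate at most $CL^3/(dH)=C$. The exponential supermartingale for Poisson integrals gives $\mathbb Ee^{|W(1)|}\le C$.

Put $U_j=L\big((\ell_j/H)^p-1\big)$ and sum (6). After normalization, the forces and Taylor errors contribute $O(L^{-1}+L^2H^2)=o(1)$. By (7), a bounded number of whole or partial cells changes $W$ by $O(\sqrt{\log d/L})=o(1)$. Thus, on $\mathcal E$,

$$U_j^{\rm I}=W^{\rm I}(s)+o(1),\qquad U_j^{\rm II}=K+W^{\rm II}(s)+o(1),\tag{12}$$

whenever $j\ge1$ and $\chi(s)$ is within $CH$ of the $j$-th center of the string concerned.

Let $X=K+W^{\rm II}-W^{\rm I}$. String II starts with the larger gap. It then drifts out of phase with string I, which gives it a chance to end with the smaller gap.

**Claim 2.** *For a large enough constant $K$, there is a constant $\pi_0>0$ such that $\mathbb P(\inf_{s\le1}X(s)\le-1)\ge\pi_0$ for all large $d$.*

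We prove this in Appendix C.

**Choosing the better string.** Doob's inequality for the submartingale $X^-$ gives $\mathbb EX(1)^-\ge\pi_0$. Keep string I if $X(1)\ge0$, and string II otherwise. Let $b'$ be the first boundary of the chosen string at or beyond $\chi(1)$. This is a stopping time. Put

$$Y=\min\{W^{\rm I}(1),\,K+W^{\rm II}(1)\}=W^{\rm I}(1)-X(1)^-.$$

Then $\mathbb EY\le-\pi_0$ and $\mathbb Ee^{|Y|}\le C$. Hence $\xi=(Y+\pi_0/2)/p$ satisfies (i) for a small $\theta_0$. By (12), $\log(\ell'/H)\le(Y+o(1))/(pL)$ on $\mathcal E$. This gives (ii) with $a_0=\pi_0/(4p)$. ∎

### 6.3 Following a Prescribed Profile

**Proposition 2.** *There is a constant $\gamma>0$ with the following property. Let $\bar\ell:[0,1]\to[d^{-1+\epsilon/2},d^{-3/10}]$ be a deterministic function such that $\bar\ell^{\,5/3}$ is $\gamma d^{-2/3}$-Lipschitz. With probability $1-O(d^{-9})$ there is a barrier with*

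$$N(x)=(1+o(1))\int_0^x\frac{G'}{\bar\ell}+O(1),$$

*uniformly in $x\in[0,1]$. The error terms are also uniform in $\bar\ell$.*

*Proof.* Extend $\bar\ell$ by constants. Start from $c_0=-c_1$, chosen by continuity so that $\ell_0=\bar\ell(c_0)$. Define the *excess* of a string to be $\log(\ell_j/\bar\ell(c_j))$ for its last gap.

In each stage, apply Lemma 5. If the resulting excess is negative, move the last boundary right until it is zero. This preserves positive force, and the new boundary is again a stopping time. Stop when the boundary passes $1$, when the excess exceeds $\log2$, or after $d$ stages.

Let $e_n$ be the excess before stage $n$, and let $L_n,\xi_n$ be the quantities in Lemma 5 for that stage. On $\mathcal E$, the function $\log\bar\ell$ changes during the stage by at most

$$C\gamma d^{-2/3}\,L_nH/H^{5/3}=C\gamma/L_n.$$

Choose $\gamma$ so that $C\gamma\le a_0$. Then, on $\mathcal E$, we have $0\le e_n\le\hat e_n$, where

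$$\hat e_0=0,\qquad\hat e_{n+1}=(\hat e_n+\xi_n/L_n)^+.$$

Keep $\hat e_n$ constant after stopping.

Put $\Lambda=\theta_0d^{\epsilon/6}\le\theta_0L_n$. The strong Markov property and Lemma 5(i) give $\mathbb Ee^{\Lambda\hat e_{n+1}}\le1+\mathbb Ee^{\Lambda\hat e_n}$. Therefore

$$\mathbb P\Big(\max_{n\le d}\hat e_n>d^{-\epsilon/12}\Big)\le(d+1)^2\exp(-\theta_0d^{\epsilon/12}).$$

Outside this event and on $\mathcal E$, each stage advances by more than $1/d$, so the construction passes $1$. Every gap then equals $(1+o(1))\bar\ell(c_j)$. Keep the cells inside $[0,1]$ and sum over gaps to obtain the formula for $N$. ∎

### 6.4 A Bad Local Minimum

If $m<d^{1/3}$, then $\Psi(\alpha)=o(1)$, and a global minimizer proves (a). Otherwise, let $\gamma'=\gamma/\max G'$ and take

$$\bar\ell(x)^{5/3}=\ell_*^{5/3}+\gamma'd^{-2/3}\big(\Gamma/2-G(x)\big)^+.$$

The integrals of $G'/\bar\ell$ over $\{G\le\Gamma/2\}$ and $\{G>\Gamma/2\}$ are

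$$N_-=\int_0^{\Gamma/2}\big(\ell_*^{5/3}+\gamma'd^{-2/3}t\big)^{-3/5}\mathrm dt,\qquad N_+=\frac\Gamma{2\ell_*}.$$

Choose $\ell_*$ so that $N_-+N_+=(1+\eta)m$, where $\eta\to0$ slowly enough that Proposition 2 gives $M\ge m$. Then $\ell_*\asymp1/m$, so $\bar\ell$ is in the required range. The formulas above give

$$N_-\le Cd^{2/5},\qquad N_-/N_+\le1-C^{-1}\min(\alpha^{5/3},1).$$

Let $\mathbf c$ be the local minimum from Lemma 4, and let $n$ count its centers with $G(c_j)\le\Gamma/2$. Since $c_j\ge u_j$, the fraction $\beta=(n+1)/(m+2)$ satisfies

$$\beta\le\tfrac12-C^{-1}\min(\alpha^{5/3},1)+o(1),\qquad\beta\le C/\alpha.$$

Theorem 1(a) gives $\ell_{\max}\to0$. Apply (9) to the two halves of $[0,\Gamma]$ and use Lemma 2:

$$\frac{D(\mathbf c)}{D^*}\ge(1-o(1))\,\frac{(2\beta)^{-p}+(2-2\beta)^{-p}}2.$$

The last fraction is at least $1+C^{-1}(\frac12-\beta)^2$, and also at least $\frac12(2\beta)^{-p}$. The first bound proves (a) for bounded $\alpha$, and the second proves it for large $\alpha$. ∎

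### 6.5 Freezing

Let $V^t$ be the distribution function of the centers of $\mathbf c^t$, and fix $\eta>0$. There is a finite family of smooth functions on $[0,1]$ with positive derivative such that, for every $V^0$, some member $V$ satisfies

$$V\ge V^0+\eta,\qquad\int_0^1(V-V^0)\le C\eta.$$

To build it, round $V^0(\cdot+\eta)$ upward to a step function on a grid of mesh $\eta$ in both coordinates. Then mollify at scale $\eta$ and add $\eta(1+x)$.

For each member, put $\bar\ell=G'/(mV')$. The Lipschitz constant of $\bar\ell^{\,5/3}$ is $O_\eta(m^{-5/3})=o(d^{-2/3})$, because $\alpha\to\infty$. Proposition 2 therefore gives, simultaneously for all members, barriers with

$$N(x)=m\big(V(x)-V(0)\big)+o(m).$$

Given $\mathbf c^0$, take its member $V$ and put $n_0=\lceil mV(0)\rceil$. We claim that $V^t\le V+o(1)$ for all $t$. This is immediate if $n_0\ge m$.

Otherwise $M\ge m-n_0$, since $V(1)\ge1+\eta$. Moreover, $c^0_{n_0+j}\ge u_j$ for all $j\le m-n_0$, since a violation would give

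$$mV^0(u_j)\ge n_0+j=mV(u_j)+o(m),$$

contrary to $V\ge V^0+\eta$. Lemma 4 preserves these inequalities. So $mV^t\le n_0+N$ for all $t$, which proves the claim.

It follows that $\int(V^t-V^0)^+\le C\eta+o(1)$. Reflecting the interval gives the same bound for the negative part. The tie convention is immaterial here, since a barrier cell keeps a positive force when its open left endpoint receives no new weight and the inequalities may be made strict by the margin $\eta$; explicitly, moving each barrier center and boundary right by a sufficiently small amount changes neither the weights in any cell nor the sign of its force, so we may assume that no weight lies on a barrier boundary, and Lemma 4 then holds for either convention. Finally,

$$\int|V^t-V^0|=\frac1m\sum_j|c_j^t-c_j^0|.$$

Letting $\eta\to0$ proves (b). ∎

## A Preliminaries

**Proof of Lemma 1.** Evaluate $\mu$, $G'$ and their derivatives at $c_j$. Put $\Delta=h_j^p-h_{j-1}^p$ and $\Sigma=h_j^{p+1}+h_{j-1}^{p+1}$. Taylor expansion gives

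$$\ell_j^p-\ell_{j-1}^p=(2G')^p\Big(\Delta+p\frac{G''}{G'}\Sigma\Big)+O(H^{p+2}),$$

$$\int_{I_j}g(x-c_j)\mu(x)\,\mathrm dx=\frac\mu p\Big(\Delta+\frac p{p+1}\frac{\mu'}\mu\Sigma\Big)+O(H^{p+2}).$$

The brackets agree, because $G''/G'=\mu'/((p+1)\mu)$. The integral equals $(\Phi_j-\nu_j)/d$, which proves (6).

On the cell, $g(\cdot-c_j)$ is monotone and bounded by $CH^{p-1}$. So (7) follows from (5) by integration by parts.

For a balanced cell, the integral above is therefore $o(H^p)$. Its positive and negative parts are of order $h_j^p$ and $h_{j-1}^p$, so these are comparable. Finally, (6) and (7) give (8). ∎

**Proof of Lemma 2.** Let $\overline D=\int_0^1\min_j|x-c_j|^p\mu(x)\,\mathrm dx$. Divide $[0,1]$ into bins of length of order $d^{-1+\epsilon/2}$. On $\mathcal E$, each bin holds $1+o(1)$ times its expected number of weights. The distance to a codebook is $1$-Lipschitz, so Minkowski's inequality gives

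$$D^{1/p}=(1+o(1))\overline D^{1/p}+O(d^{-1+\epsilon/2}).$$

Since $\overline D\ge m^{-p}/C$, we get $D=(1+o(1))\overline D$. Substituting $t=G(x)$ and using $(G')^{p+1}=\mu$ gives $\overline D=(1+O(\ell_{\max}))\widetilde D$. It also gives $\overline D\asymp\widetilde D$ in all cases.

Equal gaps attain the stated value of $D^*$. Conversely, a codebook with $D=O(m^{-p})$ has $\ell_{\max}\to0$, because $\widetilde D\ge\ell_{\max}^{p+1}/C$. The matching lower bound now follows from (9). ∎

## B Omitted Details in Proof of Theorem 1

**Proof of Lemma 3.** We use chaining with brackets.

*Entropy.* Extend each string in $\mathcal C(B,r,2A)$ to a common length $CL$ by repeating its last gap. Linearly interpolate the values $L\ell_j/H-r$ at the points $j/L$. On each interval $[j/L,(j+1)/L]$, add a tent so that the average equals the left endpoint value. The tent has height at most $2AL^{-1/4}$, so the resulting function has $\frac14$-Hölder norm at most $CA$.

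Integrating gives a function of $C^{1,1/4}$ norm at most $CA$, whose value at $j/L$ is

$$\big(G(c_j)-G(\inf B)\big)/H-rj/L.$$

On a bounded interval, the $C^{1,1/4}$ ball of radius $A$ has sup-norm metric entropy at most $C(A/\delta)^{4/5}$ [15, Theorem 2.7.1]. Hence every subclass of our strings has a $\delta$-net within that subclass, for the distance $\max_j|c_j-c_j'|/H$, of logarithmic size at most $C(A/\delta)^{4/5}$. This holds for all $0<\delta\le1$.

*Brackets.* Fix a dyadic interval $J$ of $q\le CL$ indices, and consider the strings that have these cells. Put

$$f_{\mathbf c}(x)=H^{1-p}\sum_{l\in J}g(x-c_l)\mathbf 1_{I_l}(x).$$

Suppose that two strings are within distance $\delta\le1$. Let $O$ be the $\delta H$-neighborhood of the centers and endpoints of the cells of $\mathbf c'$ indexed by $J$. Outside $O$, a point of these cells has the same cell index in both strings and lies on the same side of the center. Therefore

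$$|f_{\mathbf c}-f_{\mathbf c'}|\le w_{\mathbf c',\delta}:=C\big(\delta\mathbf 1_{\operatorname{supp}f_{\mathbf c'}}+\mathbf 1_O\big)\mathbf 1_B.$$

Both $w_{\mathbf c',\delta}$ and its square have integral at most $C\delta qk$ against the intensity.

*Chaining.* Take nets at the scales $2^{-n}$ for $0\le n\le n_*$, where $2^{-n_*}\asymp(qk)^{-1/2}$. Their logarithmic sizes are at most $E_n=C(2^nA)^{4/5}$. Apply Bernstein's inequality with $y=t+2E_n$ to three families:

- the functions $f_{\mathbf c'}$ in the coarsest net;
- the differences between each net point and its nearest point in the preceding net;
- the functions $w_{\mathbf c',2^{-n_*}}$ in the finest net.

The total failure probability is at most $Ce^{-t}$. The remainder after the finest net is at most $\int w\,\mathrm d\Xi+2d\int w\mu$. Thus, outside the failure event,

$$\begin{aligned}\sup_{\mathbf c}\Big|\int f_{\mathbf c}\,\mathrm d\Xi\Big|&\le C\sum_{n\le n_*}\Big(\sqrt{2^{-n}qk(t+E_n)}+t+E_n\Big)+C2^{-n_*}qk\\&\le C\sqrt{qk}\,\big(\sqrt t+A^{4/5}\big)+Ct\log(qk).\end{aligned}$$

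Choose $t=\theta_1^2A^2(L/q)^{1/2}$ with $\theta_1\le1$. Since $t\le L^{5/2}$ and $qk\ge L^3$, the last term is at most $\sqrt{qkt}$ for large $d$. For $A\ge A_0(\theta_1)$, the whole bound is at most $C\theta_1AL^2(q/L)^{1/4}$.

Summing over dyadic intervals, the failure probability is at most

$$\sum_qC(L/q)\exp\big(-\theta_1^2A^2(L/q)^{1/2}\big)\le e^{-aA^2},$$

after enlarging $A_0$. Any index interval is a union of dyadic intervals, with at most two of each length. Summing the bounds over this decomposition and taking $\theta_1$ small gives (11). ∎

## C Omitted Details in Proof of Theorem 2

**Proof of Claim 2.** Put $\sigma=p/(5K)$. The quadratic variation of $X$ grows at a rate bounded independently of $K$. By Doob's inequality, for large $K$ the event

$$\mathcal H=\Big\{\sup_{s\le\sigma}|X(s)-K|\le K/10\Big\}$$

has probability at least $\frac12$. Fix such a $K\ge2$.

*The strings move out of phase.* Suppose that $\mathcal E\cap\mathcal H$ holds and that $|X|\le3K$ on $[\sigma,1.1\sigma]$. Then $\frac1p\int_0^sX$ lies in $[0,0.28]$ for $s\le1.1\sigma$, and in $[0.12,0.28]$ for $s\in[\sigma,1.1\sigma]$.

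Define $s_j$ by $\chi(s_j)=c_j^{\rm I}$, so that $s_1=O(1/L)$ and $s_{j+1}-s_j=(1+o(1))/L$. Put

$$\phi_j=\big(G(c_j^{\rm II})-G(c_j^{\rm I})\big)/H,\qquad\text{so that }\phi_1=0.$$

While $|\phi_j|\le1$, (12) and the mean value theorem give

$$\phi_{j+1}-\phi_j=\frac{\ell_j^{\rm II}-\ell_j^{\rm I}}H=\frac{X(s)+o(1)}{pL}\qquad\text{for }s\in[s_j,s_{j+1}].$$

By induction, $\phi_j=\frac1p\int_0^{s_j}X+o(1)$. Hence $\phi_j\in[0.1,0.3]$ when $s_j\in[\sigma,1.1\sigma]$.

For such $j$, consider the points with $0<G(x)-G(b_j^{\rm I})<H/20$. They lie to the right of their center in string II. In string I, they lie to the left of their center, at a distance of order $H$. So $\psi^{\rm II}-\psi^{\rm I}\ge H^{p-1}/C$ there. Each such cell adds at least $1/(CL)$ to the predictable quadratic variation $\langle X\rangle$. There are $(1+o(1))L\sigma/10$ such cells, so for a constant $v>0$,

$$\langle X\rangle_{1.1\sigma}-\langle X\rangle_\sigma>v.\tag{13}$$

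*The martingale can descend quickly.* Continue $X$ after time $1$ by an independent Brownian motion, and put $\delta=\min\{1,v/(30K)\}$. For large $d$, its jumps are at most $\delta/4$.

From any stopping time, wait until $X$ has moved by at least $\delta$. By optional stopping, it moves down with conditional probability at least $4/9$. The expected quadratic variation used is at most $25\delta^2/16$. So, with conditional probability at least $\frac14$, it moves down while using at most $10\delta^2$.

On $\mathcal H$, start at time $\sigma$ and require this to happen $\lfloor3K/\delta\rfloor$ times in succession. The conditional probability is at least $4^{-3K/\delta}$. On this event, $X$ first reaches $(-\infty,-1]$ at a time $\tau$ with

$$\langle X\rangle_\tau-\langle X\rangle_\sigma\le v,\qquad|X|\le3K\text{ on }[\sigma,\tau].$$

If $\mathcal E$ also holds, (13) forces $\tau\le1.1\sigma\le1$. Therefore

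$$\mathbb P\Big(\inf_{s\le1}X(s)\le-1\Big)\ge\tfrac12\,4^{-3K/\delta}-d^{-10},$$

which is bounded below by a positive constant for large $d$. ∎
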